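\documentclass{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for OGDA$+$ on Problems with Weak Minty Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  B\"ohm showed that a generalized optimistic gradient method (OGDA$+$) achieves a $1/k$ rate for the best squared operator norm on Lipschitz problems with a \emph{weak Minty} solution. We prove this theorem, with the same hypotheses and the same constant, using one triangle inequality, one expanded square and one Cauchy--Schwarz inequality. The two inequalities are applied to the whole trajectory instead of a single iteration, which removes the need to construct a decreasing potential. The argument also covers the monotone and the stochastic setting.
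\end{abstract}

\section{Introduction}

Min-max problems in machine learning are often neither convex in the first variable nor concave in the second. Such problems can be intractable~\cite{daskalakis2021}, so guarantees for first-order methods rely on additional structure. A widely used condition of this kind is due to Diakonikolas, Daskalakis and Jordan~\cite{diakonikolas2021}.

\begin{assumption}[Weak Minty solution]\label{ass:wm}
  The operator $F:\R^n\to\R^n$, the point $u^*\in\R^n$ and the number $\rho\ge0$ satisfy
  \begin{equation}\label{eq:wm}
    \langle F(u),u-u^*\rangle \ge -\frac{\rho}{2}\norm{F(u)}^2 \quad \forall u\in\R^n.
  \end{equation}
\end{assumption}

Under this condition a variant of the extragradient method, called EG$+$, reduces the best squared operator norm at the rate $\mathcal{O}(1/k)$~\cite{diakonikolas2021,pethick2022}. The main theorem of B\"ohm~\cite{bohm2023} obtains this rate with one evaluation of $F$ per iteration, for a variant of optimistic gradient descent ascent called OGDA$+$.

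Both the original proof and the shortest later one we know of, due to Bi~\cite{bi2026}, construct a quantity that decreases at every iteration. They add a correction term to a squared distance and then balance several quadratic terms with carefully chosen weights. The theorem, however, only needs a bound on a \emph{sum} over the iterations. This suggests asking:
\begin{center}
  \textit{Can the rate of OGDA$+$ be proved without constructing a decreasing potential?}
\end{center}
It can, and nothing is lost in the step size or the constant. We regard the first $k$ operator values as one long vector, and their successive differences as another. By the triangle inequality the second vector is short compared with the first. By Cauchy--Schwarz this controls the only error term in the analysis.

\paragraph{Relation to min-max problems.} For a smooth problem $\min_x\max_y f(x,y)$ one takes $u=(x,y)$ and $F(u)=(\nabla_x f(x,y),-\nabla_y f(x,y))$. The zeros of $F$ are then the stationary points of $f$. Our argument does not use this special form.

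\paragraph{Contribution.}
\begin{enumerate}
  \item We give a simpler proof of~\cite[Theorem~3.1]{bohm2023}, stated below as Theorem~\ref{thm:main}. The complete proof is in Appendix~\ref{app:main}. It has three displayed formulas and relies on no earlier convergence result or lemma.
  \item We read off from the same formulas the more general Theorem~A.1 of~\cite{bohm2023} and the monotone case.
  \item We obtain the $\mathcal{O}(\epsilon^{-2})$ complexity of the stochastic method by putting an expectation into the norm.
\end{enumerate}
These rates are all known. What we contribute is the proof.

\subsection{Related literature}

We restrict the discussion to work that bears on the proof of Theorem~\ref{thm:main}.

\paragraph{Weak Minty solutions.} The range $\rho<\frac1L$, where $L$ is the Lipschitz constant of $F$, was reached for EG$+$ in~\cite{pethick2022} and for OGDA$+$ in~\cite{bohm2023}. Single-call methods have also been analyzed with constraints~\cite{cai2023}, under weaker noise assumptions~\cite{choudhury2023} and as members of a larger family~\cite{trandinh2024}, each time with their own step size conditions and constants. Bi~\cite{bi2026} found a one-step descent identity by semidefinite programming, and used it to show that the exact range for the optimistic method is $\rho<\frac2L$. The papers~\cite{bohm2023,bi2026} are the closest to ours, and we compare the proofs in Section~\ref{sec:ogda}.

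\paragraph{Optimism.} The method goes back to Popov~\cite{popov1980}; see also~\cite{daskalakis2018,malitsky2020}. The auxiliary sequence in our proof is the second sequence of Popov's scheme. Expanding its squared distance to the solution is the standard first step~\cite{hsieh2019}, which we share with~\cite{bohm2023,bi2026}. Summing first and absorbing the error terms afterwards is also a known idea. It appears in online learning~\cite{rakhlin2013} and in best-iterate bounds for the standard method on monotone problems~\cite{golowich2020,cai2022}. There the squares are estimated iteration by iteration before they are summed, whereas we estimate the unsquared norm of the whole sequence.

\paragraph{Small-gain arguments.} Bounding the norm of a sequence by a fraction of itself plus an input is the small-gain argument of control theory~\cite{zames1966}. It has been used in optimization, for instance for decentralized methods~\cite{nedic2017}, and the first step of our proof is an instance of it. A different feedback analysis, of the reflected gradient method on monotone problems via the circle criterion, is given in~\cite{shehu2026}.

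\section{Preliminaries}

\subsection{Solutions and monotonicity}

We seek a zero of an operator $F$ that is \textbf{$L$-Lipschitz} for some $L>0$, that is, $\norm{F(u)-F(v)}\le L\norm{u-v}$ for all $u,v$. The operator is \textbf{monotone} if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. Taking $v=u^*$ shows that every zero $u^*$ of a monotone operator satisfies Assumption~\ref{ass:wm} with $\rho=0$.

\subsection{Trajectories as vectors}\label{sec:notation}

For iterates $u_{-1}=u_0,u_1,u_2,\dots$ we write
\[
  g_i=F(u_i) \quad\text{and}\quad d_i=g_i-g_{i-1},
\]
so that $d_0=0$. For fixed $k\ge1$ we stack these into two vectors of $\R^{nk}$,
\[
  \bg=(g_0,\dots,g_{k-1}) \quad\text{and}\quad \bd=(d_0,\dots,d_{k-1}).
\]
All norms are Euclidean. In particular $\norm{\bg}^2=\sum_{i=0}^{k-1}\norm{F(u_i)}^2$, which is the sum we want to bound.

\section{OGDA$+$ under the weak Minty condition}\label{sec:ogda}

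The method of~\cite{bohm2023} is recalled in Algorithm~\ref{alg:ogda}. For $\gamma=1$ it is the usual OGDA.

\begin{algorithm}[H]
  \caption{OGDA$+$}\label{alg:ogda}
  \begin{algorithmic}
    \Require $u_{-1}=u_0\in\R^n$, $a>0$ and $0<\gamma\le1$.
    \For{$i=0,1,\dots$}
    \State $u_{i+1}=u_i-a\bigl((1+\gamma)F(u_i)-F(u_{i-1})\bigr)$
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3.1]{bohm2023}}]\label{thm:main}
  Suppose that $F$ is $L$-Lipschitz and Assumption~\ref{ass:wm} holds. Run Algorithm~\ref{alg:ogda} with $a>\rho$ and
  \begin{equation}\label{eq:step}
    aL\le\frac{1-\gamma}{1+\gamma}.
  \end{equation}
  Then for every $k\ge1$
  \[
    \min_{i=0,\dots,k-1}\norm{F(u_i)}^2\le\frac1k\sum_{i=0}^{k-1}\norm{F(u_i)}^2\le\frac{\norm{u_0+aF(u_0)-u^*}^2}{ka\gamma(a-\rho)}.
  \]
  Admissible parameters $a$ and $\gamma$ exist whenever $\rho<\frac1L$.
\end{theorem}

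The proof in Appendix~\ref{app:main} treats the two hypotheses on $F$ separately. Lipschitz continuity and~\eqref{eq:step} give
\[
  2\norm{\bd}\le(1-\gamma)\norm{\bg},
\]
whether or not the problem has a solution. This explains the step size condition: it makes the previous operator value predict the current one with relative error at most $\frac{1-\gamma}{2}$ over the whole run. The weak Minty condition gives descent up to the single error term $\langle\bg,\bd\rangle$, whether or not $F$ is Lipschitz. Cauchy--Schwarz joins the two.

\paragraph{Comparison with earlier proofs.} The proofs in~\cite{bohm2023,bi2026} and ours all expand the squared norm of $z_i=u_i+ag_{i-1}-u^*$. They differ in what else they need.

B\"ohm rewrites the cross term by a three-term identity, adds a multiple of a second identity, and applies a weighted Young inequality. He then solves a quadratic inequality in $aL$ to decide when the remaining terms telescope.

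Bi condenses this kind of computation into one identity for the potential $E_i=\norm{z_i}^2+\frac aL\norm{d_i}^2$, stated for one choice of $\gamma$. In our notation, for general $\gamma$ and with the remainder worked out, it reads
\begin{align*}
  &E_i-E_{i+1}-a\gamma\Bigl(2a-\rho-a\gamma\frac{1+aL}{1-aL}\Bigr)\norm{g_i}^2
  = a\gamma\bigl(2\langle g_i,u_i-u^*\rangle+\rho\norm{g_i}^2\bigr)\\
  &\qquad+\frac aL\bigl(L^2\norm{u_{i+1}-u_i}^2-\norm{d_{i+1}}^2\bigr)
  +\frac aL(1-a^2L^2)\Bigl\Vert d_i-\frac{aL\gamma}{1-aL}\,g_i\Bigr\Vert^2 .
\end{align*}
This also yields Theorem~\ref{thm:main}. However, one has to supply the correction term, its weight $\frac aL$ and the final square, and then verify the identity by expanding three squares and matching coefficients.

Our proof has no correction term, no weight to choose and no square to complete. It expands only the square that is common to all three proofs, and it uses~\eqref{eq:step} once, in a linear inequality.

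\subsection{General step sizes and monotone problems}

If we do not insert~\eqref{eq:step}, the same proof gives the following.

\begin{theorem}\label{thm:general}
  Suppose that $F$ is $L$-Lipschitz and Assumption~\ref{ass:wm} holds. If $aL<1$ and
  \[
    \kappa:=2a-\rho-a\gamma\,\frac{1+aL}{1-aL}>0,
  \]
  then the iterates of Algorithm~\ref{alg:ogda} satisfy, for every $k\ge1$,
  \[
    \frac1k\sum_{i=0}^{k-1}\norm{F(u_i)}^2\le\frac{\norm{u_0+aF(u_0)-u^*}^2}{ka\gamma\kappa}.
  \]
\end{theorem}

This is~\cite[Theorem~A.1]{bohm2023} with its free parameter $\lambda\in[0,2/\gamma]$ chosen optimally. Indeed, that theorem has $a\lambda\gamma-\rho$ in place of $\kappa$, and its condition $aL\le\frac{2-\lambda\gamma-\gamma}{2-\lambda\gamma+\gamma}$ says exactly that $aL<1$ and $\kappa\ge a\lambda\gamma-\rho$. For $\frac\rho2<a<\frac1L$, the choice $a\gamma=(a-\frac\rho2)\frac{1-aL}{1+aL}$ of~\cite{bi2026} gives $\kappa=a-\frac\rho2$, so the whole range $\rho<\frac2L$ is covered.

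Now let $F$ be monotone with a zero $u^*$, and let $aL=\frac{2-\gamma}{2+\gamma}-\epsilon$ with $\epsilon>0$. With $\rho=0$ we get $\kappa=\frac{a(2+\gamma)\epsilon}{1-aL}\ge2a\epsilon$, and therefore
\[
  \frac1k\sum_{i=0}^{k-1}\norm{F(u_i)}^2\le\frac{\norm{u_0+aF(u_0)-u^*}^2}{2ka^2\gamma\epsilon}.
\]
This implies~\cite[Theorem~3.2]{bohm2023}, whose bound is larger by the factor $4/\gamma$.

\subsection{Stochastic OGDA$+$}

Suppose that $F(u_i)$ is replaced by a random estimate $\tilde g_i$, so that the method becomes
\begin{equation}\label{eq:stoch}
  u_{i+1}=u_i-a\bigl((1+\gamma)\tilde g_i-\tilde g_{i-1}\bigr),\qquad \tilde g_{-1}=\tilde g_0,
\end{equation}
with a deterministic starting point $u_0$. We assume for all $i\ge0$ that
\begin{equation}\label{eq:noise}
  \E[\tilde g_i\mid \tilde g_0,\dots,\tilde g_{i-1}]=F(u_i)
  \quad\text{and}\quad
  \E\norm{\tilde g_i-F(u_i)}^2\le\frac{\sigma^2}{B}.
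\end{equation}
This holds if $\tilde g_i$ is the average of $B$ fresh independent unbiased samples with variance at most $\sigma^2$.

\begin{theorem}\label{thm:stoch}
  Under~\eqref{eq:noise} and the hypotheses of Theorem~\ref{thm:general}, the iterates~\eqref{eq:stoch} satisfy, for every $k\ge1$,
  \[
    \frac1k\sum_{i=0}^{k-1}\E\norm{F(u_i)}^2\le\frac{2\,\E\norm{u_0+a\tilde g_0-u^*}^2}{ka\gamma\kappa}+\frac{16a^2\sigma^2}{B\kappa^2(1-aL)^2}.
  \]
\end{theorem}

Taking $k$ and $B$ of order $\epsilon^{-1}$ gives accuracy $\epsilon$ with $\mathcal{O}(\epsilon^{-2})$ samples. This is the order in $\epsilon$ of~\cite[Theorem~3.3]{bohm2023}, with a different dependence on the other parameters.

\section{Conclusion}

The rate of OGDA$+$ rests on one fact: over the whole run, the operator values change little relative to their size. Stated for the trajectory, this fact is a triangle inequality, and it gives the known step size condition and constant exactly. The price is that we do not exhibit a quantity that decreases at every iteration. The theorem does not need one, but a potential such as that of~\cite{bi2026} remains useful for questions about individual iterates.

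\appendix

\section{Proofs}

Fix $k\ge1$. As in Section~\ref{sec:notation}, the vectors $\bg$ and $\bd$ stack $g_i=F(u_i)$ and $d_i=g_i-g_{i-1}$ for $i=0,\dots,k-1$.

\subsection{OGDA$+$}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The update reads $u_{i+1}-u_i=-a(d_i+\gamma g_i)$, so Lipschitz continuity gives $\norm{d_{i+1}}\le aL\norm{d_i+\gamma g_i}$. Since $d_0=0$, it follows that
  \begin{equation}\label{eq:gain}
    \norm{\bd}\le aL\norm{\bd+\gamma\bg}\le aL\bigl(\norm{\bd}+\gamma\norm{\bg}\bigr).
  \end{equation}
  By~\eqref{eq:step} we get $(1+\gamma)\norm{\bd}\le(1-\gamma)(\norm{\bd}+\gamma\norm{\bg})$, that is, $2\norm{\bd}\le(1-\gamma)\norm{\bg}$.

  Let $z_i=u_i+ag_{i-1}-u^*$. The update also reads $z_{i+1}=z_i-a\gamma g_i$. As $z_i=(u_i-u^*)+ag_i-ad_i$, expanding the square gives
  \begin{equation}\label{eq:square}
    \frac{\norm{z_i}^2-\norm{z_{i+1}}^2}{a\gamma}
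    =2\langle g_i,u_i-u^*\rangle+(2a-a\gamma)\norm{g_i}^2-2a\langle g_i,d_i\rangle.
  \end{equation}
  Sum over $i=0,\dots,k-1$ and drop $-\norm{z_k}^2$. Using~\eqref{eq:wm} for the first term on the right and Cauchy--Schwarz for the last, we obtain
  \begin{equation}\label{eq:sum}
    \frac{\norm{z_0}^2}{a\gamma}\ge(2a-a\gamma-\rho)\norm{\bg}^2-2a\norm{\bg}\,\norm{\bd}.
  \end{equation}
  Because $2\norm{\bd}\le(1-\gamma)\norm{\bg}$, the right side is at least $(a-\rho)\norm{\bg}^2$. Dividing by $k(a-\rho)$ gives the claimed bound, since $z_0=u_0+aF(u_0)-u^*$.

  Finally, if $\rho<\frac1L$, then any $a\in(\rho,\frac1L)$ and $0<\gamma\le\frac{1-aL}{1+aL}$ satisfy~\eqref{eq:step}.
\end{proof}

\subsection{General step sizes}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  Inequalities~\eqref{eq:gain} and~\eqref{eq:sum} were derived without any restriction on the step size. For $aL<1$ the first gives $\norm{\bd}\le\frac{aL\gamma}{1-aL}\norm{\bg}$. Inserting this into the second gives $\norm{z_0}^2\ge a\gamma\kappa\norm{\bg}^2$.
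\end{proof}

\subsection{Stochastic OGDA$+$}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
  Define $d_i$, $z_i$, $\bg$ and $\bd$ with $\tilde g_i$ in place of $g_i$, and give stacked random vectors the norm $\norm{\mathbf{x}}=(\sum_{i=0}^{k-1}\E\norm{x_i}^2)^{1/2}$. All second moments are finite, by induction from~\eqref{eq:noise} and Lipschitz continuity.

  With $e_i=\tilde g_i-F(u_i)$ we have $d_0=0$ and $d_{i+1}=F(u_{i+1})-F(u_i)+e_{i+1}-e_i$. By the triangle inequality, \eqref{eq:gain} therefore becomes
  \[
    \norm{\bd}\le aL\bigl(\norm{\bd}+\gamma\norm{\bg}\bigr)+2\sigma\sqrt{k/B}.
  \]
  Identity~\eqref{eq:square} holds with $\tilde g_i$ for every realization. Since $u_i$ is determined by $\tilde g_0,\dots,\tilde g_{i-1}$, unbiasedness, \eqref{eq:wm} and Jensen's inequality give
  \[
    2\,\E\langle\tilde g_i,u_i-u^*\rangle=2\,\E\langle F(u_i),u_i-u^*\rangle\ge-\rho\,\E\norm{F(u_i)}^2\ge-\rho\,\E\norm{\tilde g_i}^2.
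  \]
  Hence~\eqref{eq:sum} holds with $\E\norm{z_0}^2$ in place of $\norm{z_0}^2$. Inserting the bound on $\norm{\bd}$ and writing $b=\frac{4a\sigma\sqrt{k/B}}{1-aL}$, we find
  \[
    \frac{\E\norm{z_0}^2}{a\gamma}\ge\kappa\norm{\bg}^2-b\norm{\bg}\ge\frac\kappa2\norm{\bg}^2-\frac{b^2}{2\kappa}.
  \]
  The claim follows by rearranging, because $\sum_{i=0}^{k-1}\E\norm{F(u_i)}^2\le\norm{\bg}^2$, again by Jensen's inequality.
\end{proof}

\end{document}
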